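# The number of prices required for distributed solution of the Optimal Power Flow problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dual decomposition schemes for the Optimal Power Flow (OPF) problem use three prices to coordinate two regions joined by one tie-line. We ask how many prices are needed when there are several lossy inductive tie-lines. The priced quantities may be arbitrary functions of the voltages at the ends of these lines. They must be chosen from the tie-line data alone, and must leave no duality gap whenever the solution of the semidefinite relaxation is unique and has rank one. For $k$ tie-lines with distinct end buses, we prove that the least number of prices is exactly $k^2+2k$, whatever the admittances. When end buses are shared, it is $\nu^2+2\nu$ for generic admittances, where $\nu$ is the matching number of the tie-lines. In all cases it lies between $s^2$ and $s^2+2s$, for an explicit invariant $s$ of the tie-line admittance matrix.**

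***Index Terms*— distributed algorithms, duality, lower bounds, power systems**

## I. INTRODUCTION

The Optimal Power Flow (OPF) problem seeks the cheapest generation pattern that meets the demand in a power network while respecting its physical limits. The problem is nonconvex, but its semidefinite relaxation [1], [2] often has a solution of rank one, which is then globally optimal. When the network is divided among operators who keep their data private, one would like to recover this solution by pricing a few quantities at the regional boundaries [3].

Devane and Lestas [4] study regions interconnected over a tree, with a single tie-line between neighbors. Each line carries three prices, for active power, reactive power and squared voltage magnitude. They prove convergence of a regularized price update in continuous time. Since neighboring systems are commonly joined by several lines, it is natural to ask whether a comparably small exchange of information remains possible in that case.

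Decompositions based on matrix completion [5] preserve the relaxation, but use a number of coupling constraints that is quadratic in the size of the boundary [6], [7], [8]. This looks wasteful, because the voltages at the ends of $k$ lines have only $4k-1$ real degrees of freedom up to phase. Indeed, Andersen, Hansson and Vandenberghe [9] found numerically that linearly many consistency constraints often suffice. Obstructions to representing semidefinite cones by simpler cones are given in [10], [11], [12]. These concern the whole cone, and do not count the prices needed when only instances with rank-one solutions must be solved. Prices might also be nonlinear, which can restore strong duality in other settings [13].

In this paper, we show that $k$ tie-lines with distinct ends require exactly $k^2+2k$ prices, provided that the priced quantities are fixed independently of the private data. The lower bound allows arbitrary nonlinear prices, lets each operator solve its nonconvex problem globally, and uses only networks whose relaxed solution is unique and of rank one. Measuring a mechanism by the dimension of its messages or prices is an idea from economics [14], [15]. Our upper bound combines matrix completion with the device of treating low-rank factors as additional indices, for which see [16]. The main contribution is the lower bound.

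Section II formulates the problem. Section III states the result and proves the upper bound. The networks that give the lower bound are constructed and studied in Section IV, and Section V concludes.

## II. DISTRIBUTED PRICE SCHEMES

Every line has an admittance $y$ with $\operatorname{Re}y>0>\operatorname{Im}y$. The power entering a line from bus $j$ toward bus $l$ is $\bar y(|V_j|^2-V_j\bar V_l)$. Buses may have constant loads, lossless shunts and generators. Voltage magnitudes and generator outputs have finite lower and upper limits, which may coincide. Costs are continuous convex functions of active generation.

The *relaxation* replaces the products $V_j\bar V_l$ by the entries of a Hermitian positive semidefinite matrix. We call a network *regular* if its costs are strictly convex quadratics, increasing on the operating range, and its relaxation has exactly one solution, which has rank one.

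Until Corollary 2 there are two regions. We use the following notation.

- The end buses of the tie-lines are called *terminals*. Their voltages are $u\in\mathbb C^m$ in region 1 and $w\in\mathbb C^n$ in region 2, and $x=(u,w)$.
- The terminal voltage limits define the set $X=\{x:0.9\le|x_j|\le1.1\text{ for all }j\}$.
- The *corridor* is the nonzero $n\times m$ matrix $Y$ whose entry $Y_{lj}$ is the admittance between $u_j$ and $w_l$, or zero if there is no line.
- $F_I(x)$ is the least generation cost of region $I$ given $x$, and is $+\infty$ if $x$ is infeasible for that region.

A *price space* is a linear space $\Phi$ of real functions on $X$. No continuity is assumed. Its dimension is the number of prices. The associated dual bound and duality gap are

$$
d_\Phi=\sup_{p\in\Phi}\Big[\inf_X(F_1+p)+\inf_X(F_2-p)\Big],\qquad
\Gamma_\Phi=\inf_X(F_1+F_2)-d_\Phi\ \ge 0. \tag{1}
$$

Angles measured from a reference terminal are functions of $x$, so they may be priced. We call $\Phi$ *exact* if $\Gamma_\Phi=0$ for every regular network with corridor $Y$. Let $N(Y)$ be the least dimension of an exact price space.

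To relate (1) to convex decompositions, suppose that region $I$ optimizes a continuous convex cost $f_I$ over a compact convex set $K_I$, and reports an affine function $T_I$ of its decision. Suppose also that each of its physical operating points with $x\in X$ is represented in $K_I$, with the same cost and with report $\phi(x)$. If $\Phi$ is spanned by the components of $\phi$, the minimax theorem gives

$$
\min_{T_1=T_2}(f_1+f_2)=\sup_\lambda\Big[\min_{K_1}(f_1+\lambda^TT_1)+\min_{K_2}(f_2-\lambda^TT_2)\Big]\le d_\Phi. \tag{2}
$$

Thus, if $\Gamma_\Phi>0$, the solutions of the decomposed problem cost less than any physical dispatch. No choice of price update or step size can repair this.

## III. PRICE DIMENSION RESULT

For a set $C$ of terminals, let $Y_C$ be obtained from $Y$ by setting the corresponding rows and columns to zero. Define

$$
r=\operatorname{rank}Y,\qquad s=\min_C\big(|C|+2\operatorname{rank}Y_C\big), \tag{3}
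$$

and let $b$ be the least cardinality of a minimizing set. Let $\nu$ be the largest number of tie-lines no two of which share a terminal. By König's theorem, some $\nu$ terminals meet every tie-line. Since also $r\le|C|+\operatorname{rank}Y_C$ for all $C$, we have

$$
r\le s\le\min\{2r,\nu\},\qquad b\le s. \tag{4}
$$

*Theorem 1:* For every corridor $Y$, the following hold.

1) *Sufficiency:* There is a space $\Phi$ of Hermitian forms, of dimension at most $s^2+2b$, such that $d_\Phi$ is at least the value of the relaxation for every feasible network with corridor $Y$. In particular, $\Phi$ is exact.

2) *Necessity:* Let $N_0=s^2+2(2r-s)$. There exist $\gamma>0$ and $N_0+1$ regular networks with corridor $Y$ such that every price space of dimension less than $N_0$ has gap at least $\gamma$ on one of them.

Combining the theorem with (4) gives the following.

*Corollary 1:* We always have $s^2\le N(Y)\le s^2+2s$. If $r=\nu$, then

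$$N(Y)=\nu^2+2\nu .$$

If $s=2r$, then $b=0$ and $N(Y)=4r^2$.

The condition $r=\nu$ always holds when no terminal is shared. For any other pattern of tie-lines it holds outside a proper algebraic set of admittances, because a maximum matching gives a $\nu\times\nu$ minor that is a nonzero polynomial.

*Proof of Theorem 1, part 1):* Take a minimizer $C$ in (3) with $|C|=b$, and let $C_1,C_2$ be its parts in the two regions. Write $Y_C=GH^T$, where $G$ and $H$ have $\operatorname{rank}Y_C$ columns, and put

$$z=(u_{C_1},\,H^Tu,\,w_{C_2},\,G^Tw)\in\mathbb C^s.$$

Let $\phi$ consist of the $s^2$ real coordinates of $zz^*$, together with the real and imaginary parts of

$$
u_j\overline{(Y^Tw)_j}\quad(j\in C_1),\qquad w_l\overline{(Yu)_l}\quad(l\in C_2). \tag{5}
$$

The constraints of region 1 involve $w$ only through the products $u_j\overline{(Y^Tw)_j}$. For $j\notin C_1$, the quantity $(Y^Tw)_j$ is a linear function of $w_{C_2}$ and $G^Tw$. We therefore give region 1 a positive semidefinite matrix indexed by its own buses and by formal copies of $w_{C_2}$ and $G^Tw$. We also give it a scalar variable for each product in (5) with $j\in C_1$. Its network constraints and all components of $\phi$ are linear in these variables. Region 2 is treated symmetrically. Large bounds on the variables make the feasible sets compact without excluding physical points.

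Suppose that the two reports agree. Represent each regional matrix as the Gram matrix of a family of vectors. The two families representing $z$ have the same Gram matrix, so we may embed both regions isometrically in one space in such a way that these families coincide. Every formal copy then equals the corresponding combination of the neighbor's bus vectors. Agreement on (5) gives each scalar variable its correct value.

Hence the Gram matrix of all the bus vectors is feasible for the relaxation, with the same cost. The left side of (2) is therefore at least the value of the relaxation. ∎

For one tie-line, this construction prices active power, reactive power and squared voltage magnitude at one end of the line, whereas [4] takes them at its midpoint.

## IV. EXAMPLES

We now construct the networks required for part 2). We first show that a large family of Hermitian forms occurs as regional costs. We then choose costs whose sum is almost zero on a large subspace, so that a price function has almost no freedom there. Hermitian forms are identified with their matrices.

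### A. Formulation of the examples

The first lemma produces a linear cost on complex power from costs on active power alone.

*Lemma 1:* Let $\mu\in\mathbb C$ be nonzero with $0<\arg\mu<\pi/2$, and let $\sigma\in\mathbb R$. Consider a bus with voltage $V$, where $0.8\le|V|\le1.2$, that delivers to the rest of the network a power $S$ in a given bounded set. The bus can be equipped with a generator, a load, a shunt and a pendant generator bus so that every such pair $(V,S)$ is feasible, at total cost

$$
\operatorname{Re}(\mu S)+\sigma|V|^2+\text{constant}. \tag{6}
$$

Both generators have increasing linear costs, and (6) also holds in the relaxation.

*Proof:* Put $\varphi=(\pi-\arg\mu)/2$ and $a=\sin\varphi\in(1/\sqrt2,1)$. Attach the pendant bus by a line of admittance $\eta=he^{-i\varphi}$, with $h>0$. Then $\mu\bar\eta=-|\mu|\eta$. The pendant bus has voltage $V'$ with $|V'|=1$, and its generator has marginal cost $|\mu|$.

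At the original bus, place a generator with zero reactive output and marginal cost $\operatorname{Re}\mu$. Add a shunt drawing reactive power $q|V|^2$ and a reactive load $Q_D$, where

$$q=-\frac h{2a}-\frac{\sigma}{\operatorname{Im}\mu},\qquad Q_D=\frac{0.48\,h}{a}.$$

The balance equations for the active outputs $P,P'$, net of active loads, are

$$
P=S+\bar\eta(|V|^2-V\bar V')+iq|V|^2+iQ_D,\qquad P'=\operatorname{Re}\big[\bar\eta(1-V'\bar V)\big]. \tag{7}
$$

In the cost $\operatorname{Re}(\mu P)+|\mu|P'$, the terms in $V\bar V'$ cancel. Since $\operatorname{Im}\mu=2a|\mu|\cos\varphi$, the coefficient of $|V|^2$ is $-|\mu|h\cos\varphi-q\operatorname{Im}\mu=\sigma$. This proves (6). The calculation is linear in the voltage products, so it applies to the relaxation too.

With $t=|V|$, the imaginary part of the first equation in (7) reads

$$
\frac{\operatorname{Im}(\bar\eta V\bar V')}{ht}=\Big(a-\frac1{2a}\Big)t+\frac{0.48}{at}+O(1/h).
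$$

The main term is positive and convex in $t$. Its values at $t=0.8$ and $t=1.2$ are $0.8a+0.2/a$ and $1.2a-0.2/a$, both less than 1. The left side takes every value in $[-1,1]$ as $V'$ varies, so a solution exists when $h$ is large. All powers are bounded. We may thus choose active loads that make the outputs positive, and make the remaining generator limits wide enough to be inactive. ∎

We call such a bus a *priced bus*, with price $\mu$. Terminal prices $\mu\in\mathbb C^m$, $\mu'\in\mathbb C^n$ are *admissible* if they lie in the open first quadrant and have distinct arguments within each region. This is an open condition. For Hermitian matrices $A$ and $B$, define

$$
\begin{aligned}
L_1(x)&=u^*Au-\operatorname{Re}\big(w^*\bar Y\operatorname{diag}(\mu)u\big),\\
L_2(x)&=w^*Bw-\operatorname{Re}\big(u^*Y^*\operatorname{diag}(\mu')w\big).
\end{aligned} \tag{8}
$$

Their sum is

$$
M(x)=u^*Au+w^*Bw-2\operatorname{Re}(w^*Du),\qquad
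D=\tfrac12\big(\bar Y\operatorname{diag}(\mu)+\operatorname{diag}(\bar\mu')Y\big). \tag{9}
$$

We call $(L_1,L_2)$ a *test pair* if its prices are admissible, $M\succeq0$, and $\ker M$ is spanned by one vector whose entries all have modulus one.

*Lemma 2:* For every test pair and every $\tau>0$, there is a regular network with corridor $Y$ such that, up to additive constants, $|F_I-L_I|\le\tau$ on $X$ for both regions.

*Proof:* Make each terminal a priced bus with its given price. By (6), the tie-line flows contribute the second terms in (8), up to multiples of the squared terminal voltage magnitudes. Such diagonal terms can be set freely through the parameters $\sigma$. It remains to produce the off-diagonal entries of $A$ and $B$.

Join two terminals $u_j,u_l$ to a new priced bus, with voltage $V$ and price $\mu_0$, by lines of admittances $\eta_j,\eta_l$. Put $\kappa_j=\mu_j\bar\eta_j+\bar\mu_0\eta_j$, and define $\kappa_l$ likewise. Apart from diagonal terms, these lines contribute $-\operatorname{Re}[\bar V(\kappa_ju_j+\kappa_lu_l)]$. Assume $\kappa_j\ne0$ and set the total coefficient of $|V|^2$ to $|\kappa_j|/2$. Up to diagonal terms in $u$, the contribution becomes

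$$
\frac{|\kappa_j|}2\left|V-\frac{\kappa_ju_j+\kappa_lu_l}{|\kappa_j|}\right|^2-\operatorname{Re}(\zeta u_j\bar u_l),\qquad \zeta=\frac{\kappa_j\bar\kappa_l}{|\kappa_j|}. \tag{10}
$$

Multiplying $\eta_l$ by a positive number scales $\zeta$. Multiplying $\eta_j$ by a large positive number leaves $\zeta$ unchanged, and ensures that the minimizing $V$ has modulus in $[0.8,1.2]$ for all $x\in X$.

Let $\theta=\arg\eta_l-\arg\eta_j$, which can be any number in $(-\pi/2,\pi/2)$. As $|\mu_0|\to\infty$, the argument of $\zeta$ tends to $-\theta$. As $|\mu_0|\to0$, it tends to $\arg\mu_j-\arg\mu_l+\theta$. By admissibility, the closure of the attainable set of $\zeta$ contains two distinct half-planes through the origin. Finite sums of attainable values thus form a dense convex cone, which must be all of $\mathbb C$.

Finitely many such buses therefore produce any $A$, and similarly any $B$. The cost of region $I$ is then $L_I$ plus squares as in (10), up to a constant. Hence $F_I=L_I$ on $X$, up to a constant. The total cost is, up to a constant, a positive semidefinite form in the voltages of all priced buses, with a one-dimensional kernel. Let $\hat v$ span this kernel and have terminal entries of modulus $0.9$.

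Two small changes give regularity. First, increase $\sigma$ slightly at one terminal. Since $0.9$ is the lower voltage limit there, a feasible point of the relaxation is now optimal exactly when its block on the priced buses is $\hat v\hat v^*$. Second, choose a physical operating point over $\hat v$, with outputs $\hat P$, and add a small positive multiple of $(P-\hat P)^2$ to each generator cost.

Every relaxed solution now has block $\hat v\hat v^*$ and outputs $\hat P$. By (7), its entries $V\bar V'$ equal those of the chosen physical point. In a Gram representation, equality holds in the Cauchy–Schwarz inequality for each pendant line, so each pendant vector is a prescribed multiple of its neighbor's. The solution is thus unique and of rank one. The two changes can be made small enough to alter each $F_I$ by at most $\tau$ and to keep the costs increasing. ∎

The next lemma explains the appearance of $s$.

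*Lemma 3:* The matrix $D$ in (9) has rank $s$ for an open dense set of prices.

*Proof:* We use the following consequence of the matroid intersection theorem [17]. For finitely many vectors $a_i,b_i$, the largest rank of $\sum_it_ia_ib_i^T$ over complex $t_i$ is

$$\min_J\big(\dim\operatorname{span}\{a_i:i\in J\}+\dim\operatorname{span}\{b_i:i\notin J\}\big).$$

Here $2D=\sum_j\mu_j(\bar Ye_j)e_j^T+\sum_l\bar\mu'_l\,e_l(Y^Te_l)^T$. Each set $J$ consists of the indices $j\notin C_1$ and $l\in C_2$, for some set of terminals $C=C_1\cup C_2$. The two dimensions are then $|C_2|+\operatorname{rank}Y_C$ and $|C_1|+\operatorname{rank}Y_C$. The largest rank is therefore $s$. It is attained wherever a certain nonzero polynomial in $(\mu,\bar\mu')$ does not vanish. ∎

### B. Analytical study

Define the gap of a test pair by putting $L_I$ in place of $F_I$ in (1). It differs by at most $4\tau$ from the gap of the network in Lemma 2, whatever $\Phi$ is.

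Since $\inf_XM=0$, a gap less than $g$ implies that some $p\in\Phi$ and some constant $c$ satisfy

$$
0\le L_1+p-c\le M+g\quad\text{on }X. \tag{11}
$$

Indeed, take $p$ for which the bracket in (1) exceeds $-g$, and put $c=\inf_X(L_1+p)$.

*Proof of Theorem 1, part 2):*

*Step 1: A sum with a large kernel.* If all terminal prices equal $e^{i\beta}$ with $\beta>0$ small, then $D=\operatorname{Re}(e^{i\beta}\bar Y)$ and $\mathbf 1^TD\mathbf 1>0$. By Lemma 3, we can choose nearby admissible prices with $\operatorname{rank}D=s$ and $\mathbf 1^TD\mathbf 1\ne0$. Put $u_0=\mathbf 1$, $w_0=e^{i\psi}\mathbf 1$ and $x_0=(u_0,w_0)$. Choose $\psi$, and scale the prices by a positive factor, so that $w_0^*Du_0=1$.

On the subspaces $\{u:w_0^*Du=0\}$ and $\{w:w^*Du_0=0\}$, the pairing $w^*Du$ has rank $s-1$. Hence there are linear coordinates $\xi$ for $u$ and $\omega$ for $w$, with $u_0$ and $w_0$ as the first basis vectors, in which $w^*Du=\sum_{j\le s}\bar\omega_j\xi_j$.

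Choose $u^*Au=\|\xi\|^2$ and $w^*Bw=\|\omega\|^2$. The resulting forms $L_1^\circ,L_2^\circ$ have sum

$$
M^\circ=\sum_{j\le s}|\xi_j-\omega_j|^2+\sum_{j>s}|\xi_j|^2+\sum_{j>s}|\omega_j|^2 .
$$

Its kernel $\Sigma$ contains $x_0$ and has coordinates $\xi_1,\dots,\xi_s$.

*Step 2: Perturbations.* Let $\mathcal T$ be the real linear space of pairs $(E_1,E_2)$ of the form (8), with unrestricted complex prices, such that

$$
(E_1+E_2)x_0=0,\qquad (E_1+E_2)|_\Sigma=0. \tag{12}
$$

The first condition is a matrix equation. The second says that the form vanishes on $\Sigma$. We claim that the linear map

$$\Lambda(E_1,E_2)=(E_1x_0,\ E_1|_\Sigma)$$

has rank at least $N_0$ on $\mathcal T$.

Consider the vectors $v=(v_u,v_w)$ with $v_u\in\operatorname{range}Y^*$, $v_w\in\operatorname{range}\bar Y$ and $\operatorname{Im}(x_0^*v)=0$. They form a real space of dimension at least $4r-1$. Given such a $v$, choose $\tilde\mu$ so that $Z=-\frac12\bar Y\operatorname{diag}(\tilde\mu)$ satisfies $Zu_0=v_w$. The number

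$$u_0^*(v_u-Z^*w_0)=u_0^*v_u-\overline{w_0^*v_w}$$

is real. Hence some Hermitian $\tilde A$ satisfies $\tilde Au_0=v_u-Z^*w_0$. The form $E_1$ with data $(\tilde A,\tilde\mu)$ then has $E_1x_0=v$. Symmetrically, there is an $E_2$ with $E_2x_0=-v$.

As $(E_1+E_2)x_0=0$, the restriction of $E_1+E_2$ to $\Sigma$ is a Hermitian form in $\xi_2,\dots,\xi_s$. Subtracting this form from $E_1$ gives (12) and leaves $E_1x_0$ unchanged. Thus the first component of $\Lambda$ has rank at least $4r-1$.

In addition, for every Hermitian form $Q$ in $s-1$ variables, the pair

$$E_1=Q(\xi_2,\dots,\xi_s),\qquad E_2=-Q(\omega_2,\dots,\omega_s)$$

belongs to $\mathcal T$ and has image $(0,Q)$. The rank of $\Lambda$ is therefore at least $4r-1+(s-1)^2=N_0$.

*Step 3: Finitely many measurements.* Consider the functionals

$$
f\mapsto f(x)-f(x_0)\quad(x\in\Sigma\cap X),\qquad f\mapsto\frac{d}{dt}f(x_0+te)\Big|_{t=0}\quad(e\in\mathbb C^{m+n}).
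$$

If all of them vanish on $E_1$, then $E_1x_0=0$. Also $E_1|_\Sigma=0$, because $x_0$ is interior to $X$. By Step 2, we can therefore select $N_0$ of these functionals $\ell_i$, and pairs $(E_1^j,E_2^j)\in\mathcal T$, such that $\ell_i(E_1^j)=\delta_{ij}$ for $1\le i,j\le N_0$.

Price functions need not be differentiable. For small $\varepsilon>0$, define $\ell_i^\varepsilon$ by replacing each derivative with the quotient $[f(x_0+\varepsilon^2e)-f(x_0)]/\varepsilon^2$, and leaving functionals of the first kind unchanged. Each $\ell_i^\varepsilon$ acts on all functions on $X$, annihilates constants, and satisfies

$$
\ell_i^\varepsilon(E_1^j)=\delta_{ij}+O(\varepsilon^2). \tag{13}
$$

*Step 4: The test pairs.* Put $E_1^0=E_2^0=0$ and $\Theta=\sum_{i\ge2}|\xi_i|^2$. For $j=0,\dots,N_0$, define

$$
L_1^j=L_1^\circ+\varepsilon E_1^j+K\varepsilon^2\Theta,\qquad L_2^j=L_2^\circ+\varepsilon E_2^j,\qquad M^j=L_1^j+L_2^j .
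$$

These have the form (8), with admissible prices when $\varepsilon$ is small. Moreover $M^jx_0=0$.

Write $x=\alpha x_0+y+v$, where $y\in\Sigma$ has $\xi_1=0$ and $v\in\Sigma^\perp$. The form $\Theta$ is positive definite on the space of such $y$. By (12), there are constants $c_1,c_2>0$, independent of $K$ and $\varepsilon$, with

$$
M^j(x)\ge c_1\|v\|^2-c_2\varepsilon\big(\|y\|\|v\|+\|v\|^2\big)+K\varepsilon^2\big(c_1\|y\|^2-c_2\|v\|^2\big).
$$

Fix $K>c_2^2/c_1^2$. For small $\varepsilon$, the right side is positive unless $y=v=0$. Hence each $(L_1^j,L_2^j)$ is a test pair. Furthermore,

$$
M^j(x_0)=0,\qquad M^j=O(\varepsilon^2)\ \text{on }\Sigma\cap X,\qquad M^j(x_0+\varepsilon^2e)=O(\varepsilon^4). \tag{14}
$$

*Step 5: Independence of the prices.* Suppose that $\Phi$ has gap less than $\varepsilon^4$ on all these pairs. By (11), there are $p^j\in\Phi$ and constants $c^j$ such that

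$$0\le L_1^j+p^j-c^j\le M^j+\varepsilon^4\quad\text{on }X.$$

It follows from (14) that $\ell_i^\varepsilon(L_1^j+p^j)=O(\varepsilon^2)$ for both kinds of functional. Since $L_1^j-L_1^0=\varepsilon E_1^j$, equation (13) gives

$$
\ell_i^\varepsilon(p^j-p^0)=-\varepsilon\delta_{ij}+O(\varepsilon^2),\qquad 1\le i,j\le N_0. \tag{15}
$$

None of the implied constants depends on $\Phi$. We can thus fix $\varepsilon$, independently of $\Phi$, so small that the matrix in (15) must be nonsingular. The functions $p^j-p^0$ are then linearly independent, and $\dim\Phi\ge N_0$.

Every smaller space therefore has gap at least $\varepsilon^4$ on one of the test pairs. Applying Lemma 2 with $\tau=\varepsilon^4/8$ yields the required networks, with $\gamma=\varepsilon^4/2$. ∎

The angle $\psi$ can be arbitrarily small, and all the evaluation points can be taken arbitrarily close to $x_0$. The lower bound thus persists if $X$ is reduced by any positive limit on the angle differences between terminals.

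### C. Particular interconnections

For one, two and ten tie-lines with distinct ends, Corollary 1 gives 3, 8 and 120 prices. Three prices per line would give 3, 6 and 30.

The answer is not determined by the graph alone. Join each of $n\ge2$ terminals in one region to each of $n$ terminals in the other. If all admittances are equal, then $r=1$ and $s=2$, so $N(Y)=4$. For generic admittances on the same lines, $N(Y)=n^2+2n$.

We next show that pricing each line separately fails already for two lines, however many prices are used.

*Proposition 1:* Consider any two tie-lines with distinct ends, and let $\Phi$ consist of all functions $p_1(u_1,w_1)+p_2(u_2,w_2)$. Then $\Phi$ is not exact.

*Proof:* Choose $\mu_j=\mu_j'$ with small distinct arguments and with $\operatorname{Re}(\mu_j\bar Y_{jj})=1$, so that $D$ is the identity. Take

$$u^*Au=\|u\|^2+|u_1-u_2|^2,\qquad w^*Bw=\|w\|^2-\tfrac14|w_1-w_2|^2.$$

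With $d=u_1-u_2$ and $e=w_1-w_2$, we obtain

$$M=\tfrac12|u_1+u_2-w_1-w_2|^2+\tfrac12|d-e|^2+|d|^2-\tfrac14|e|^2.$$

The last three terms form a positive definite form in $(d,e)$, so this is a test pair.

Suppose that (11) holds. Restrict it to real $u=w$, where $M=\frac34d^2$, and denote the middle term by $f(u_1,u_2)$. Then $f$ is $d^2$ plus a function of $u_1$ and a function of $u_2$. Hence

$$0.08=f(0.9,1.1)+f(1.1,0.9)-f(0.9,0.9)-f(1.1,1.1)\le0.06+2g.$$

The gap of the test pair is therefore at least $0.01$, and Lemma 2 completes the proof. ∎

Finally, we return to regions interconnected over a tree, as in [4]. Each edge $e$ of the tree has a corridor $Y_e$ and a price space $\Phi_e$ of functions of its own terminal voltages. A function $p_e\in\Phi_e$ is added to the cost of one incident region and subtracted from that of the other. The dual bound is the supremum of the sum of the regional infima.

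*Corollary 2:* Suppose that no bus is a terminal of two corridors. Exactness on all regular networks requires $\dim\Phi_e\ge s_e^2+2(2r_e-s_e)$ on every edge. It can be achieved with $\dim\Phi_e\le s_e^2+2b_e$ on all edges simultaneously.

*Proof:* For sufficiency, apply the construction in part 1) of Theorem 1 to every corridor, and glue the Gram representations successively along the tree.

For necessity, fix $e$ and one of its test pairs from Step 4. Give every other corridor a test pair, choosing the price arguments to be distinct within each region. In each region, select one terminal from each incident corridor, and add $|x_j-x_l|^2$ to the regional cost for every pair of selected terminals. Because the regions form a tree, the total form is positive semidefinite with kernel spanned by a vector of unit-modulus entries. The proof of Lemma 2 applies unchanged, and approximates these costs by those of a regular network.

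Any voltages on corridor $e$ within the limits extend to the other terminals, within the limits, so that the added squares and the total forms of the other corridors vanish. Sum the priced regional costs on each side of $e$ along this extension. All prices other than $p_e$ cancel, leaving $L_1+p_e$ and $L_2-p_e$. The gap on the tree is thus at least that of the test pair, and Step 5 gives the bound. ∎

## V. CONCLUSIONS

We have determined how many prices, fixed in advance from the tie-line data, are needed to remove the duality gap on all regular networks. Three is optimal for a single tie-line. For $k$ lines with distinct ends the number is exactly $k^2+2k$, even if prices may be nonlinear. For a general corridor, the bounds of Theorem 1 agree when $r=\nu$ or $s=2r$, and always differ by at most $2s$. We have not determined the exact value when they differ.

These are worst-case results. The regions that we construct are synthetic, and we have not estimated the gap $\gamma$, so there is no conflict with the favorable experiments in [9]. The bounds do not cover methods that seek only local optima, or that adapt the priced quantities to private data.
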